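# Optimal Feedback Coding for the General Wire-tap Channel under Stealth or with a Public Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the wiretap channel with noiseless feedback (WTC-NF), the feedback can be turned into a secret key or into Wyner–Ziv help information. We prove matching converses for both uses on finite channels, without any degradedness assumption. First, when the wiretapper's output must look i.i.d. (stealth), we give a single-letter secrecy capacity formula for every WTC-NF. Key generation attains it. Second, when a public link of rate at least $\log|\mathcal X|$ is added, we find the least pre-shared key rate for secrecy at full transmission rate, for every channel whose inputs have distinct output laws at the legal receiver. Wyner–Ziv help combined with key generation attains it. If the transmitter also knows the wiretapper's output, this combination is optimal at all rates in the limit of a large link. Finally, for channels with positive transition probabilities and a full-rank wiretapper, we find the exact capacity under a small detectability budget. If the legal receiver of such a channel is less noisy, no finite-letter extension of the Ahlswede–Cai bound attains the ordinary secrecy capacity, unless that capacity equals the main channel capacity.

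**Index Terms.** Feedback, secrecy capacity, stealth, wiretap channel, Wyner–Ziv coding.

## I. Introduction

Let $X$ be the input of a discrete memoryless channel, $Y$ the legal receiver's output and $Z$ the wiretapper's output. Without feedback, the work of Wyner [1] and of Csiszár and Körner [2] gives the secrecy capacity
$$C_s=\max_{P(u,x)}[I(U;Y)-I(U;Z)].\tag{1.1}$$
Ahlswede and Cai [3] let the transmitter observe the past values of $Y$. By extracting a key from them, they showed that the secrecy capacity $C_s^f$ of this model, the WTC-NF, is at least
$$R_s=\max_{P(u,x)}\min\{[I(U;Y)-I(U;Z)]^++H(Y|U,Z),\ I(U;Y)\}.\tag{1.2}$$
They also proved
$$C_s^f\le\max_{P(x)}\min\{H(Y|Z),\ I(X;Y)\},\tag{1.3}$$
and they settled the physically degraded and reversely degraded cases.

Key generation was later extended to rate-limited feedback [4] and to generalized feedback [5], where it recovers (1.2). A capacity result for conditionally independent outputs with a more capable main channel is reported in [6]. Section VI shows that the capacity of that class can strictly exceed $R_s$. Other uses of feedback are known to be optimal on particular channels: the Schalkwijk–Kailath scheme on Gaussian channels [7], and key generation followed by retransmission on erasure channels with public acknowledgments [8].

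For general channels, Dai and Luo [9] proposed sending a Wyner–Ziv description [10] $V$ of $(U,Y)$ in addition to generating a key. They claimed the rate
$$\max_{P(u,x)P(v|u,y)}\min\{[I(U;Y,V)-I(U;Z)]^++H(Y|U,Z),\ I(U;Y)\}.\tag{1.4}$$
This rate is not achievable in general. Let $Y=Z$ be the output of a binary symmetric channel with crossover probability $p\in(0,1/2)$, and let $U=V=X$ be uniform. Then (1.4) is at least $\min\{h(p),1-h(p)\}>0$, whereas $C_s^f=0$. The analysis in [9] does not charge for what the help information reveals about the preceding block. The questions behind that paper remain: when is key generation enough, and is Wyner–Ziv help ever the optimal addition to it?

In this paper we answer these questions exactly in two settings. Both answers use
$$\Gamma(U,V)=I(U;Y,V)-I(U;Z,V)+H(Y|U,V,Z),\tag{1.5}$$
in which the wiretapper is also given $V$. We write $\Gamma(U)$ when $V$ is constant.

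- **Stealth.** Under the effective secrecy criterion of Hou and Kramer [11], the capacity of every WTC-NF is $\max\min\{\Gamma(U),I(U;Y)\}$ (Theorem 1). So no undetectable scheme improves on key generation.
- **Public link.** Suppose the inputs have distinct output laws at the legal receiver, and a public link of rate at least $\log|\mathcal X|$ is available. Then $\max\Gamma(X,V)$ determines the least key rate for secrecy at full rate. If the transmitter knows $Z$, we obtain the whole tradeoff in the limit of a large link (Theorem 2).

Under a positivity and rank condition, we also show that each bit of detectability, up to a positive threshold, adds exactly one bit to $\Gamma$ (Theorem 3). If in addition the legal receiver is less noisy, then (1.2) and all its finite-letter extensions are strictly suboptimal unless secrecy costs no rate (Theorem 4). We do not obtain a formula for the unconstrained capacity $C_s^f$.

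Section II collects the tools, and Section III states the model and the main results. Section IV proves their direct parts, and the Appendix proves the converses. Section V treats regular channels, Section VI gives a binary example, and Section VII concludes.

## II. Preliminaries

### A. Notations and Basic Lemmas

All alphabets are finite and logarithms have base 2. We write $h$ for the binary entropy function and $a\star b=a(1-b)+(1-a)b$. Distance between laws means total variation distance. The main channel capacity $C_0=\max_{P(x)}I(X;Y)$ is assumed positive. The chain rule gives
$$\begin{aligned}\Gamma(U,V)&=H(Y|V)-H(Z|V)+H(Z|U,V,Y)\\&=H(U,Y|V,Z)-H(U|V,Y)\\&=H(Y|V,Z)-I(U;Z|V,Y).\end{aligned}\tag{2.1}$$
In particular, $\Gamma(U,V)\le H(Y|Z)$. We also define
$$\Lambda(U,V)=I(U;Y)-I(V;Z|U,Y)=H(Y)-H(Y,Z|U)+H(Z|U,V,Y).\tag{2.2}$$

We use the support lemma [12, App. C]: the averages of $m$ continuous functions of a conditional law can be preserved by a conditioning variable with $m$ values. We also use the following standard facts.

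**Lemma 1 (Random binning [13]–[15]).** Let $(F^n,G^n)$ be i.i.d., and let $f$ be a uniformly random map from $\mathcal F^n$ to $\{0,1\}^{m_n}$, where $m_n/n\to r$.

1. If $r<H(F|G)$, the expected distance of the law of $(f(F^n),G^n)$ from $\mathrm{unif}\times P_{G^n}$ is exponentially small in $n$.
2. If $r>H(F|G)$, then $F^n$ can be recovered from $(f(F^n),G^n)$ with exponentially small expected error probability.

### B. A Two-step Use of the Feedback

The next lemma correlates two outputs of the wiretapper at no cost to the legal receiver. Keeping the new input independent of the past output is the principle of posterior matching [16]. Showing the wiretapper something it already partly knows is the mechanism behind [7] and [8].

For a triple $(U,Y,Z)$, put
$$\alpha_z(u,y)=P(z|u,y)-P(z|y),\qquad \beta_z(u)=P(z|u)-P(z),$$
with value zero on null events, and
$$\rho(U)=\Big(\max_z\mathbb E[\alpha_z^2]\cdot\max_z\mathbb E[\beta_z^2]\Big)^2.$$
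The function $\rho$ is continuous in the joint law. It is positive exactly when $I(U;Z|Y)>0$ and $I(U;Z)>0$.

**Lemma 2.** Consider any channel $P(y,z|u)$ with feedback of $Y$, any input law $P(u)$, and any $d\in[0,\rho(U)]$. There is a finite random variable $U'$, drawn in advance, that selects a feedback strategy for two channel uses such that $Z_1$ and $Z_2$ both have law $P_Z$ and
$$I(Z_1;Z_2)=2d,\qquad I(U';Y_1,Y_2)=2I(U;Y),\qquad\Gamma(U')=2\Gamma(U)+2d.\tag{2.3}$$
Here $\Gamma(U')$ is computed with the outputs $(Y_1,Y_2)$ and $(Z_1,Z_2)$.

*Proof.* Let $\alpha=\alpha_{z'}$ and $\beta=\beta_{z''}$ attain the two maxima. For $\theta\in[0,1]$, define
$$q(u_2|u_1,y_1)=P(u_2)[1+\theta\alpha(u_1,y_1)\beta(u_2)].$$
This is a conditional law because $|\alpha|,|\beta|\le1$ and $\mathbb E\beta=0$. Draw $U_1\sim P(u)$, and for each $y$ draw $\Phi(y)\sim q(\cdot|U_1,y)$. Let $U'=(U_1,\Phi)$. Send $U_1$ first, and then $U_2=\Phi(Y_1)$.

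Since $\mathbb E[\alpha|Y]=0$, the input $U_2$ has law $P(u)$ and is independent of $Y_1$. Hence
$$H(Y_1,Y_2)=2H(Y),\qquad H(Y_1,Y_2|U')=2H(Y|U),$$
$$H(Y_1,Z_1,Y_2,Z_2|U')=2H(Y,Z|U).$$
These identities and the first line of (2.1) give $I(U';Y_1,Y_2)=2I(U;Y)$ and $\Gamma(U')=2\Gamma(U)+I(Z_1;Z_2)$. Moreover,
$$\Pr\{Z_1=z',Z_2=z''\}-P(z')P(z'')=\theta\,\mathbb E[\alpha^2]\,\mathbb E[\beta^2].$$
So $I(Z_1;Z_2)\ge2\rho(U)$ at $\theta=1$, by Pinsker's inequality. At $\theta=0$ it is zero. By continuity, it equals $2d$ for some $\theta$. ∎

**Lemma 3.** If $r<C_0$, $I(U;Y)\ge r$ and $\Gamma(U)>r$, then some $P(u^\circ,x)$ satisfies $\min\{\Gamma(U^\circ),I(U^\circ;Y)\}>r$.

*Proof.* With probability $1-\lambda$, use $(U,X)$. With probability $\lambda$, use a capacity-achieving input as its own auxiliary variable. Include the choice in $U^\circ$. Then $I(U^\circ;Y)\ge(1-\lambda)r+\lambda C_0>r$, and $\Gamma(U^\circ)>r$ for small $\lambda$ by continuity. ∎

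## III. Model Formulation and the Main Results

The channel $P(y,z|x)$ is memoryless and is used $N$ times. The message $W$ is uniform on $\{1,\dots,M\}$. The input $X_t$ is a function of $W$, $Y^{t-1}$ and the transmitter's private randomness. The legal receiver decodes from $Y^N$ with error probability $P_e$. A rate $R$ is achievable if some sequence of codes with $N\to\infty$ satisfies
$$\liminf\tfrac1N\log M\ge R,\qquad P_e\to0,\qquad\tfrac1NI(W;Z^N)\to0.\tag{3.1}$$
The largest such rate is $C_s^f$.

We say that *the transmitter knows $Z$* if it may also use the past values of $Z$. This is automatic when $Z$ is a function of $(X,Y)$. It is assumed only where stated.

*Stealth.* For a law $Q$ on $\mathcal Z$ and $d\ge0$, let $C^{st}(Q,d)$ be the capacity under the additional constraint
$$\limsup\tfrac1ND(P_{Z^N}\|Q^N)\le d.\tag{3.2}$$
It is zero if no codes satisfy (3.2). Put $C^{st}(d)=\sup_QC^{st}(Q,d)$. Effective secrecy [11] is the stronger, unnormalized requirement
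$$D(P_{WZ^N}\|P_W\times Q^N)\to0.\tag{3.3}$$

*Public link.* Here the legitimate parties share a uniform secret key $S$ of rate $R_k$, independent of $W$. After the last channel use, the transmitter sends a message $A$ of rate $R_p$, which may depend on everything it knows. Both receivers see $A$. The decoder uses $(S,A,Y^N)$, and $Z^N$ is replaced by $(A,Z^N)$ in (3.1). We denote the capacity by $C^{pub}(R_p,R_k)$. It is at most the *full rate* $R_p+C_0$.

**Theorem 1.** For every WTC-NF and every $Q$ induced by some input law,
$$C^{st}(Q,0)=\max_{P(u,x):\,P_Z=Q}\min\{I(U;Y)-I(U;Z)+H(Y|U,Z),\ I(U;Y)\},\tag{3.4}$$
where $U\to X\to(Y,Z)$ and $|\mathcal U|\le|\mathcal X|+1$. This is also the capacity under (3.3). For every $d\ge0$,
$$C^{st}(d)\le\max_{P(u,x)}\min\{\Gamma(U)+d,\ I(U;Y)\}.\tag{3.5}$$
These statements remain true if the transmitter knows $Z$.

**Theorem 2.**

(a) Suppose that the laws $P_{Y|X=x}$ are pairwise distinct and that $R_p\ge\log|\mathcal X|$. Then $C^{pub}(R_p,R_k)=R_p+C_0$ if and only if
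$$R_k\ge R_p+C_0-\Gamma^*,\qquad\Gamma^*=\max_{P(x):\,I(X;Y)=C_0}\ \max_{P(v|x,y)}\Gamma(X,V),\tag{3.6}$$
where $V\to(X,Y)\to Z$ and $|\mathcal V|\le|\mathcal X||\mathcal Y|$.

(b) For every channel, if the transmitter knows $Z$, then for every real $\kappa$,
$$\lim_{L\to\infty}\big[C^{pub}(L,L+\kappa)-L\big]=\sup\min\{\kappa+\Gamma(U,V),\ \Lambda(U,V)\}.\tag{3.7}$$
The supremum is over laws $P(u,x)P(y,z|x)P(v|u,y,z)$ on finite alphabets.

*Proof.* See Section IV for the direct parts and the Appendix for the converses. ∎

**Remark 1.**

- Let $R_{otp}=\max_{P(u,x)}\min\{H(Y|U,Z),I(U;Y)\}$. Then (1.2) and (3.4) give $R_s=\max\{C^{st}(0),R_{otp}\}$. If the legal receiver is *less noisy*, meaning that $I(U;Y)\ge I(U;Z)$ for all $P(u,x)$, then $R_s=C^{st}(0)$.
- When $V\to(U,Y)\to Z$, we have $\Gamma(U,V)=\Gamma(U)+I(V;Z)-I(V;Y)$. So help information raises $\Gamma$ exactly when the wiretapper already knows more about it than the legal receiver does.
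- For $\kappa=0$, (3.7) is the secrecy rate that the channel adds to a large one-time-pad link.
- The supremum in (3.7) can be computed to any accuracy $\epsilon$. Merge values of $U$ whose laws $P(x|u)$ lie in the same cell of a fine partition, and do the same for $V$ and $P(z|v)$. Merging cannot decrease $H(Y|V)$ or $H(Z|U,V,Y)$. By uniform continuity, it increases $H(Z|V)$ and $H(Y,Z|U)$ by at most $\epsilon$. By (2.1) and (2.2), auxiliary alphabets whose sizes depend only on $\epsilon$ and the channel alphabets therefore suffice.

## IV. Proof of the Direct Parts

Both direct parts follow from one scheme. It chains keys between blocks as in [3] and sends a Wyner–Ziv description as in [5] and [9]. The analysis uses the random binning method of [15]. Key chaining was used for covertness in [17].

Let $T=(U,Y)$. If the transmitter knows $Z$, we may take $T=(U,Y,Z)$ instead.

**Proposition 1.** Fix $P(u,x)P(y,z|x)P(v|t)$. Every rate $R$ with
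$$0<R<\min\{\Gamma(U,V),\ I(U;Y,V)\}\tag{4.1}$$
is achievable with no pre-shared key and any $R_p>I(V;T|Y)$. If $V$ is constant, no public link is needed and (3.3) holds with $Q=P_Z$.

### A. Coding Strategy

*Definitions and notations.* Put $s=H(U|V,Y)+\delta$. By (2.1) and (4.1), for small $\delta>0$,
$$R+s<\min\{H(U,Y|V,Z),\ H(U)\}.\tag{4.2}$$
Since $H(Y|Z)\ge\Gamma(U,V)>0$, we can fix an integer $\ell$ with $\ell H(Y|Z)>R+s$. Block $0$ has length $\ell n$, and blocks $1,\dots,B$ have length $n$. Thus $N=(\ell+B)n$. Vectors in block $b$ are written $\bar U_b,\bar Y_b$, and so on. The message is $W=(W_1,\dots,W_B)$, where each $W_b$ has $\lceil nR\rceil$ bits. Let $m=\lceil nR\rceil+\lceil ns\rceil$.

*Code-book generation.* Draw independent, uniformly random maps
$$f:\mathcal U^n\to\{0,1\}^m,\qquad g:(\mathcal U\times\mathcal Y)^n\to\{0,1\}^m,\qquad g_0:\mathcal Y^{\ell n}\to\{0,1\}^m.$$
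Let $f''$ be the last $\lceil ns\rceil$ bits of $f$. Also draw maps $e'$ and $e''$ on $\mathcal V^n$, of rates $I(V;T|Y)+2\delta<R_p$ and $[H(V|T)-\delta]^+$. Their total rate exceeds $H(V|Y)$. Omit both if $V$ is constant.

By Lemma 1, we can fix the maps so that the following hold for i.i.d. sequences. Each holds up to an error or distance $\eta$ that is exponentially small in $n$.

- (P1) $f(U^n)$ is uniform.
- (P2) $g(U^n,Y^n)$ is uniform and independent of $(V^n,Z^n)$. Likewise, $g_0(Y^{\ell n})$ is uniform and independent of $Z^{\ell n}$.
- (P3) $e''(V^n)$ is uniform and independent of $T^n$.
- (P4) $V^n$ is recoverable from $(e'(V^n),e''(V^n),Y^n)$, and $U^n$ is recoverable from $(f''(U^n),V^n,Y^n)$.

For now, give all three parties independent uniform strings $\Theta_b$ and $\Omega_b$, $1\le b\le B$, with the lengths of the outputs of $f''$ and $e''$. We fix their values at the end.

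*Encoding strategy.* In block $0$, send i.i.d. inputs with law $P(x)$, and set $K_0=g_0(\bar Y_0)$. In block $b\ge1$:

1. Draw $\bar U_b$ from the i.i.d. law conditioned on $f(\bar U_b)=(W_b,\Theta_b)\oplus K_{b-1}$.
2. Generate $\bar X_b$ from $\bar U_b$ through $P(x|u)$, and transmit it.
3. After the block, draw $\bar V_b$ from the product law $P(v|t)$ given $\bar T_b$, conditioned on $e''(\bar V_b)=\Omega_b$.
4. Set $A_b=e'(\bar V_b)$ and $K_b=g(\bar U_b,\bar Y_b)$.

If a conditioning event has probability zero, drop the conditioning. The public message is $A=(A_1,\dots,A_B)$.

*Decoding strategy.* The legal receiver computes $K_0$ and works forward. It recovers $\bar V_b$ from $(A_b,\Omega_b,\bar Y_b)$. From $\Theta_b$ and $K_{b-1}$ it obtains $f''(\bar U_b)$, and so it recovers $\bar U_b$. This gives $W_b$ and $K_b$.

### B. Equivocation Analysis

Let $\hat P$ be the law induced by the code. Define a reference law $\tilde P$ as follows. All letters $(U,X,Y,Z,V)$ in all blocks are i.i.d., the variables $K_b$ and $A_b$ are computed as above, and
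$$(W_b,\Theta_b)=f(\bar U_b)\oplus K_{b-1},\qquad\Omega_b=e''(\bar V_b).\tag{4.3}$$

Generate each block in the order $(W_b,\Theta_b)$, $\bar U_b$, $(\bar X_b,\bar Y_b,\bar Z_b)$, $\Omega_b$, $\bar V_b$. The two laws use the same conditional distributions except at $(W_b,\Theta_b)$ and $\Omega_b$. At these steps $\hat P$ is uniform, and by (P1) and (P3), $\tilde P$ is on average within $\eta$ of uniform. Hence
$$\|\hat P-\tilde P\|\le2B\eta.\tag{4.4}$$
By (P4), the decoding error probability is at most $2B\eta$ under $\tilde P$. It is therefore at most $4B\eta$ under $\hat P$.

Now work under $\tilde P$. Put $O_0=\bar Z_0$ and $O_b=(\bar V_b,\bar Z_b)$, and consider the list
$$(W_1,\Theta_1),\dots,(W_B,\Theta_B),O_0,\dots,O_B.$$
Block $0$ enters this list only through $(K_0,O_0)$. By (P2), replacing $K_0$ with a fresh uniform string changes the law by at most $\eta$. After this replacement, $(W_1,\Theta_1)$ is uniform and independent of the rest of the list. Block $1$ enters the rest only through $(K_1,O_1)$, so we can replace $K_1$ in the same way. After $B$ steps, we conclude that $(W,\Theta)$ is within $B\eta$ of being uniform and independent of $(O_0,\dots,O_B)$.

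The triple $(\Omega,A,Z^N)$ is a function of $(O_0,\dots,O_B)$. With (4.4), this gives
$$\big\|\hat P_{W\Theta\Omega AZ^N}-\mathrm{unif}_W\times\mathrm{unif}_\Theta\times\tilde P_{\Omega AZ^N}\big\|\le3B\eta.\tag{4.5}$$
Conditioning both laws on $(\Theta,\Omega)$ and averaging under $\hat P$ at most doubles the distance. So for some value $(\theta,\omega)$,
$$P_e+\big\|\hat P_{WAZ^N|\theta,\omega}-\mathrm{unif}_W\times\tilde P_{AZ^N|\omega}\big\|\le10B\eta.\tag{4.6}$$
We fix this value as part of the code.

For fixed $B$, all alphabets have size $2^{O(n)}$ and $\eta$ is exponentially small. Continuity of entropy then gives $I(W;A,Z^N)\to0$.

If $V$ is constant, the product law in (4.6) is $\mathrm{unif}_W\times P_Z^N$. Every output $Z_t$ lies in the support of $P_Z$, so $-\log P_Z^N(Z^N)=O(n)$. The same estimate therefore gives (3.3).

The rate tends to $RB/(B+\ell)$. Letting $B$ grow slowly with $n$ proves Proposition 1. ∎

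### C. Completion of the Direct Parts

Taking $V$ constant proves the direct part of Theorem 1. If (3.4) is zero, i.i.d. inputs suffice.

For Theorem 2, suppose that $R_p>I(V;T|Y)$. We apply Proposition 1 after two modifications.

*Using the pre-shared key.* If $R_k>0$, the key can simulate an i.i.d. sequence of any entropy $r<R_k$ with vanishing distance. The parties append this sequence to $Y$. This adds $r$ to $\Gamma$ and leaves $I(U;Y,V)$ and $I(V;T|Y)$ unchanged. The simulation error changes $P_e$ and the normalized leakage by $o(1)$.

*Using the spare public rate.* Append to both $U$ and $V$ the same independent variable, of entropy $r'<R_p-I(V;T|Y)$. This adds $r'$ to $I(U;Y,V)$ and to $I(V;T|Y)$, and leaves $\Gamma$ unchanged.

For either choice of $T$, we have $I(U;Y,V)-I(V;T|Y)=\Lambda(U,V)$. Therefore
$$C^{pub}(R_p,R_k)\ge\min\{R_k+\Gamma(U,V),\ R_p+\Lambda(U,V)\}.\tag{4.7}$$

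For part (a), take $U=X$, $T=(X,Y)$ and a maximizer in (3.6). Then $\Lambda=C_0$ and $I(V;T|Y)\le H(X|Y)<\log|\mathcal X|\le R_p$, so (4.7) applies. For part (b), (4.7) applies to any fixed $(U,V)$ once $L$ is large. ∎

## V. The Regular WTC-NF

In this section there is no public link or pre-shared key, and only $Y$ is fed back. Call the channel *regular* if:

- all probabilities $P(y,z|x)$ are positive;
- the matrix $[P(z|x)]$ and, for each $y$, the matrix $[P(z|x,y)]$ have rank $|\mathcal X|$.

When $|\mathcal Z|\ge|\mathcal X|$, the regular channels form an open dense set.

**Theorem 3.** For every regular WTC-NF there is $d_0>0$ such that
$$C^{st}(d)=\max_{P(u,x)}\min\{\Gamma(U)+d,\ I(U;Y)\},\qquad0\le d\le d_0.\tag{5.1}$$
In particular, $C_s^f>C^{st}(0)$ unless $C^{st}(0)=C_0$.

Without feedback, stealth with a free choice of $Q$ costs no rate [11]. Theorem 3 shows that this fails with feedback.

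*Proof.* The upper bound is (3.5). For a constant $U$ we have $\Gamma(U)=H(Y|Z)>0$. So Lemma 3 with $r=0$ gives $C^{st}(0)>0$.

We claim that $I(U;Y)>0$ implies $\rho(U)>0$. If $I(U;Z)=0$, the rank condition on $[P(z|x)]$ makes $U$ independent of $X$. If $I(U;Z|Y)=0$, the other rank condition gives $P(x|u,y)=P(x|y)$. Since $P(y|x)>0$, the laws $P(x|u)$ and $P(x)$ are then proportional, and hence equal. In both cases $I(U;Y)=0$, which proves the claim.

The laws with $|\mathcal U|\le|\mathcal X|+1$ and $I(U;Y)\ge C^{st}(0)$ form a compact set. For every $d$, this set contains a maximizer of (5.1). Let $d_0>0$ be the minimum of $\rho$ on it.

For $d\le d_0$, apply Lemma 2 to a maximizer. Then apply Proposition 1, with $V$ constant, to the two-letter channel with input $U'$. This achieves any rate below (5.1). Over $N$ pairs of channel uses, the divergence of the wiretapper's output from $P_{Z_1Z_2}^N$ tends to zero. Consequently
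$$\tfrac1{2N}D(P_{Z^{2N}}\|P_Z^{2N})\to\tfrac12I(Z_1;Z_2)=d,$$
which proves (5.1).

Finally, suppose that $C^{st}(0)<C_0$. Apply Lemma 2 with $d=d_0$ to a maximizer for $d=0$. Lemma 3 then applies to the two-letter channel with $r=2C^{st}(0)$, and Proposition 1 gives $C_s^f>C^{st}(0)$. ∎

The same improvement can be applied to longer blocks. The *$k$-letter channel* has as inputs the feedback strategies $(x_t(y^{t-1}))_{t\le k}$, and as outputs $Y^k$ and $Z^k$. Let $kR_s^{(k)}$ be the value of (1.2) for this channel. By [3], $R_s^{(k)}\le C_s^f$. Taking $U=W$ in a good code shows that $\sup_kR_s^{(k)}=C_s^f$.

**Theorem 4.** If a regular WTC-NF satisfies $R_s^{(k)}=C_s^f$ for some $k$, then $C_s^f=C_0$ or $C_s^f=R_{otp}$. If a regular WTC-NF has a less noisy legal receiver and $C_s^f<C_0$, then $R_s^{(k)}<C_s^f$ for every $k$.

*Proof.* We first show that, on the $k$-letter channel,
$$I(U;Z^k|Y^k)=0\quad\Longrightarrow\quad I(U;Y^k,Z^k)=0.\tag{5.2}$$
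Given $Y^k=y^k$, the channel from $X^k$ to $Z^k$ is a tensor product of matrices of full row rank. So the hypothesis implies $U\to Y^k\to X^k$. Write
$$P(x^k,y^k|u)=q_u(x^k\|y^{k-1})\prod_tP(y_t|x_t),\qquad q_u(x^k\|y^{k-1})=\prod_tP(x_t|u,x^{t-1},y^{t-1}),$$
and let $q=\sum_uP(u)q_u$. The Markov chain and positivity give
$$q_u(x^k\|y^{k-1})=L_u(y^k)\,q(x^k\|y^{k-1}),\qquad L_u(y^k)=\frac{P(y^k|u)}{P(y^k)}.$$
Both $q_u$ and $q$ sum to one over $x^k$. Hence $L_u\equiv1$, so $U$ is independent of $Y^k$. This proves (5.2).

Now let $U$ attain $R_s^{(k)}=C_s^f$, and suppose that $C_s^f<C_0$.

*Case 1: $I(U;Z^k)>I(U;Y^k)$.* Then $kC_s^f=\min\{H(Y^k|U,Z^k),I(U;Y^k)\}$. With $U_t=(U,Y^{t-1},Z^{t-1})$, the two terms are at most $\sum_tH(Y_t|U_t,Z_t)$ and $\sum_tI(U_t;Y_t)$. Adding a uniform time index to $U_t$ gives $C_s^f\le R_{otp}$. Equality holds because $R_{otp}\le R_s$.

*Case 2: $I(U;Z^k)\le I(U;Y^k)$.* Then $\Gamma(U)$ and $I(U;Y^k)$ are both at least $kC_s^f$.

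- If $I(U;Z^k)=0$, then $\Gamma(U)=I(U;Y^k)+H(Y^k|U,Z^k)>kC_s^f$, by positivity.
- If $I(U;Z^k)>0$, then (5.2) gives $\rho(U)>0$. Lemma 2 produces $U'$ with $\Gamma(U')>2kC_s^f$ and $I(U';Y^{2k})\ge2kC_s^f$.

Apply Lemma 3 and Proposition 1 to the $k$-letter or the $2k$-letter channel, respectively. They give an achievable rate above $C_s^f$, so Case 2 is impossible. This proves the first statement.

If the legal receiver is less noisy, then $R_{otp}\le C^{st}(0)$. So $C_s^f=R_{otp}$ implies $C_s^f=C^{st}(0)$, and Theorem 3 then gives $C_s^f=C_0$. This proves the second statement. ∎

## VI. Binary Example

Consider the example of [9], in which $Y$ and $Z$ are outputs of independent binary symmetric channels with crossover probabilities $p_1,p_2\in(0,1/2)$. This channel is regular, and $C_0=1-h(p_1)$.

First, let $p_1\le p_2$, so that the legal receiver is less noisy. By (1.3), $C_s^f\le h(p_1\star p_2)$. Whenever $h(p_1\star p_2)<1-h(p_1)$, Theorems 1 and 4 therefore give
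$$C^{st}(0)=R_s<C_s^f,\qquad R_s^{(k)}<C_s^f\ \text{ for every }k.\tag{6.1}$$

Second, for all $p_1,p_2\in(0,1/2)$, the quantity in Theorem 2(a) is
$$\Gamma^*=p_1\log\frac1b+(1-p_1)\log\frac1{1-b},\qquad b=\max\{p_1,\ 1-2^{-h(p_2)}\}.\tag{6.2}$$

To prove (6.2), note that $X$ is uniform and $\Gamma(X,V)=h(p_2)+H(Y|V)-H(Z|V)$. Let
$$\tau(a)=-\log(1-b)+\lambda a,\qquad\lambda=\log\frac{1-b}{b}>0,$$
be the tangent to $h$ at $b$. The right side of (6.2) is $\tau(p_1)$. The choice of $b$ gives $\tau(0)\ge h(p_2)$.

Fix $v$, and put $a=\Pr\{X=1|v\}$ and $c=\Pr\{X\ne Y|v\}$. By symmetry we may assume $a\le1/2$. Then $\Pr\{Y=1|v\}\le a+c$ and $H(Z|v)=h(a\star p_2)$.

- If $a\ge b$, then $H(Y|v)\le h(a)+\lambda c\le H(Z|v)+\lambda c$.
- If $a\le b$, then $H(Y|v)\le\tau(a)+\lambda c$. The function $\tau(a)-h(a\star p_2)$ is convex and is nonpositive at $a=b$. So on $[0,b]$ it is at most $\tau(0)-h(p_2)$.

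In both cases,
$$H(Y|v)-H(Z|v)\le\tau(0)-h(p_2)+\lambda c.$$
The average of $c$ is $p_1$, so $\Gamma^*\le\tau(p_1)$.

For equality, let $V=X$ whenever $X\ne Y$. When $X=Y$, let $V=X$ with probability $\frac{p_1(1-b)}{b(1-p_1)}$, and let $V$ be an erasure otherwise. Then
$$\Gamma(X,V)=h(p_2)+\frac{p_1}{b}\,[h(b)-h(p_2)],$$
which equals $\tau(p_1)$ for both possible values of $b$. This proves (6.2). The optimal help information thus discloses the input on a set of positions that contains all of the legal receiver's errors.

For $p_1=p_2=0.05$, (6.2) gives $\Gamma^*\approx0.396$. A constant $V$ and $V=X$ both give $0.286$, so the optimal help saves about $0.11$ key bits per channel use over these choices.

Finally, (6.2) also constrains the original model. If $C_s^f=C_0$, then running a one-time pad in parallel gives $C^{pub}(1,1)=1+C_0$. Theorem 2(a) then requires $\Gamma^*\ge C_0$. For $p_1=0.1$ and $p_2=0.05$, we have $\Gamma^*\approx0.505$, while both $C_0$ and the upper bound (1.3) equal $1-h(0.1)\approx0.531$. So (1.3) is not tight there, contrary to the numerical conclusion of [9] for $p_1=0.1$.

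## VII. Conclusion

Key generation is optimal for every finite WTC-NF when the transmission must be undetectable. With a public link, Wyner–Ziv help and key generation are optimal together in the two cases of Theorem 2. In the original model, regular channels with a less noisy legal receiver have no tight finite-letter Ahlswede–Cai bound unless secrecy costs no rate. The value of $C_s^f$ in that case is left open, even for the binary example.

## Appendix: Converse Parts of Theorems 1 and 2

### A. A Common Bound

Take a sequence of reliable, secret codes with public message $A$ and key $S$, either of which may be constant. The transmitter may know $Z$. Put $W'=(W,S)$. Then
$$\begin{aligned}\log M&\overset{(1)}\le H(W',Y^N|A,Z^N)+o(N)\\&=H(Y^N|A)+H(W'|A,Y^N)+H(Z^N|W',A,Y^N)-H(Z^N|A)+o(N)\\&\overset{(2)}\le NR_k+H(Y^N|A)-H(Z^N|A)+H(Z^N|W',A,Y^N)+o(N),\end{aligned}\tag{A1}$$
where (1) uses secrecy, and (2) uses Fano's inequality and $H(S)\le NR_k$. Also,
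$$\begin{aligned}\log M&\overset{(3)}\le I(W';A,Y^N)+o(N)\\&=H(A,Y^N)-H(A,Y^N,Z^N|W')+H(Z^N|W',A,Y^N)+o(N)\\&\le NR_p+H(Y^N)-H(Y^N,Z^N|W')+H(Z^N|W',A,Y^N)+o(N),\end{aligned}\tag{A2}$$
where (3) uses Fano's inequality and the independence of $W$ and $S$.

Let $J$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Define
$$U=(W',Y^{J-1},Z^{J-1},J),\quad V=(A,Z^{J-1},Y_{J+1}^N,J),\quad(X,Y,Z)=(X_J,Y_J,Z_J).$$
Since the channel is memoryless, $U\to X\to(Y,Z)$ holds with the given channel law. We have $H(Y^N)\le NH(Y)$ and
$$\begin{aligned}H(Y^N,Z^N|W')&=NH(Y,Z|U),\\H(Z^N|W',A,Y^N)&=NH(Z|U,V,Y),\\H(Y^N|A)-H(Z^N|A)&=N[H(Y|V)-H(Z|V)].\end{aligned}\tag{A3}$$
The first two lines are the chain rule. The third is the sum identity of [2], obtained by telescoping $H(Z^t,Y_{t+1}^N|A)$ from $t=0$ to $t=N$. Substituting into (A1) and (A2) gives
$$\tfrac1N\log M\le\min\{R_k+\Gamma(U,V),\ R_p+\Lambda(U,V)\}+o(1).\tag{A4}$$

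### B. Converse of Theorem 1

Here $A$ and $S$ are constant. Put $\Delta_N=H(Z)-\frac1NH(Z^N)\ge0$. From (A1), (A3), (A4) and $H(Z|U,V,Y)\le H(Z|U,Y)$,
$$\tfrac1N\log M\le\min\{\Gamma(U)+\Delta_N,\ I(U;Y)\}+o(1).$$
On the other hand,
$$\tfrac1ND(P_{Z^N}\|Q^N)=\Delta_N+D(P_Z\|Q).$$
So (3.2) gives $\limsup\Delta_N\le d$. When $d=0$, it also gives $P_Z\to Q$.

The support lemma preserves $P_X$, $H(Y|U)$ and $H(Z|U,Y)$ with $|\mathcal U|\le|\mathcal X|+1$. Passing to a convergent subsequence of the laws $P(u,x)$ proves (3.5) and the converse of (3.4). Since (3.3) implies secrecy and (3.2) with $d=0$, the converse covers effective secrecy too. ∎

### C. Converse of Theorem 2

Both $\Gamma$ and $\Lambda$ depend only on the law of $(U,V,Y,Z)$. We may therefore redraw $V$ from $P(v|u,y,z)$ without changing (A4). This shows that $C^{pub}(L,L+\kappa)-L$ is at most the right side of (3.7) for every $L$, and proves part (b).

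For part (a), only $Y$ is fed back. Each $Z_t$ can then be generated from $(X_t,Y_t)$ after the transmission has ended, so $V\to(X,Y)\to Z$.

Suppose that the rate tends to $R_p+C_0$. Since $\Lambda(U,V)\le I(U;Y)\le I(X;Y)\le C_0$, (A4) forces
$$I(X;Y)\to C_0,\qquad I(X;Y|U)\to0.$$
The laws $P_{Y|X=x}$ are distinct, so $I(X;Y)$ vanishes only when $X$ is deterministic. By compactness, for each $\epsilon>0$ there is $c_\epsilon$ such that $H(X)\le\epsilon+c_\epsilon I(X;Y)$ for every input law. Applying this given each value of $U$ shows that $H(X|U)\to0$. Hence
$$\Gamma(U,V)\le H(Y|V)-H(Z|V)+H(Z|X,Y)+H(X|U)=\Gamma(X,V)+o(1).$$

The support lemma preserves $P_{XY}$ and $H(Y|V)-H(Z|V)$ with $|\mathcal V|\le|\mathcal X||\mathcal Y|$. Along a convergent subsequence, the limiting input law achieves $C_0$. Thus (A4) gives $R_p+C_0\le R_k+\Gamma^*$, which is (3.6). ∎
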